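\documentclass[oribibl,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mydef}[1]{{\em #1}}
\newcommand{\deltaeq}{\;\stackrel{\triangle}{=}\;}
\newcommand{\trunc}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The Memory Cost of Widening\\ on Closed Difference-Bound Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Min\'e's widening on Difference-Bound Matrices over $n$ variables stabilizes
in fewer than $n^2$ steps, provided that its iterates are not put in normal
form. This amounts to storing about $n^2$ bits next to each normal form.
We ask how many bits are needed by any deterministic operator that is at
least as precise on every input sequence.

For termination alone, one bit is necessary and sufficient. Fast termination
needs almost all of them: with $b\geq 1$ bits, some input sequence forces
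at least $2^{n/(6\sqrt b)-3}-1$ steps. Hence polynomial convergence requires
$\Omega(n^2/\log^2 n)$ bits. We also show that convergence in
$\mathcal{O}(n^2)$ steps requires $\Omega(n^2)$ bits, so that the memory of
Min\'e's operator is optimal, up to a constant factor, for its speed.

These lower bounds use no complexity assumption. Like the definition of a
widening, they concern arbitrary input sequences, which need not come from
a short program.
\end{abstract}

\section{Introduction}

A static analyzer based on abstract interpretation relies on a widening to
find loop invariants in finite time. It is convenient for each abstract
element to have a single representation, so that elements can be compared,
shared and normalized freely. In the domain of Difference-Bound Matrices
(DBMs), which describes conjunctions of constraints $(x-y\leq c)$ and
$(\pm x\leq c)$, these two needs conflict. Min\'e's PADO'01 paper \cite{mine}
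gives a normal form, the shortest-path closure, and a widening that is at
least as precise as the interval widening. It also shows that closing the
iterates can make them diverge, and concludes that fixpoints have to be
computed on matrices that are not closed.

A matrix that is not closed carries some information about the past of the
iteration, in addition to the set that it represents. In this paper we
measure how much of this information is needed. We allow the widening to be
redesigned in any deterministic way, provided that it loses no precision.

\subsubsection{Previous and Related Work.}
Widening by removal of unstable constraints goes back to Cousot and Cousot's
ISOP'76 paper \cite{interv} for intervals and to Cousot and Halbwachs's
POPL'78 paper \cite{poly} for polyhedra. The divergent chain of closed DBMs
is in \cite[Fig.~3]{mine}. Monniaux and Le Guen \cite[\S 3.2]{strat} observe
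the same phenomenon when intervals and polyhedra are reduced against each
other.

The closest work is Bagnara, Hill, Mazzi and Zaffanella's SAS'05 paper
\cite{bhmz}. They remove redundant constraints before widening, and obtain
an operator that terminates and depends only on the sets represented. They
point out that it can be less precise than Min\'e's, and propose to recover
the loss by keeping the redundant constraints of the first iterate as
thresholds. The extra information is then stored outside the abstract
element. Monniaux \cite{minimal}, and Gange, Navas, Schachte, S{\o}ndergaard
and Stuckey in their APLAS'19 paper \cite{dissect}, give general frameworks
in which a widening has a state of its own. Our model follows this view.

The divergent examples show that {\em some} state is needed. We know of no
earlier lower bound on its size beyond this, and of no earlier tradeoff
between its size and the speed of convergence.

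\subsubsection{Our Contribution.}
Call a deterministic operator \mydef{faithful} if, on every input sequence,
its iterates are included in those of Min\'e's widening. The following table
gives the number of bits that a faithful operator stores in addition to the
closed matrix. Here $n\geq 3$ is the number of variables and $M$ bounds the
integer constants of the input.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
worst-case number of steps & bits necessary & bits sufficient\\
\hline
finite & $1$ & $1$\\
polynomial in $n$ and $\log M$ & $\Omega(n^2/\log^2 n)$ & $n(n-1)$\\
$\mathcal{O}(n^2)$ & $\Omega(n^2)$ & $n(n-1)$
\end{tabular}
\end{center}

\noindent
The necessity of one bit and the sufficiency of $n(n-1)$ bits are easy
consequences of \cite{mine}. The three other entries are new.

Section 2 defines the model and Section 3 presents the one-bit operator
(which, for real constants, uses the axiom of choice). Section 4 sets up a
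method for proving lower bounds. Section 5 uses it to prove our main result,
an exponential tradeoff between bits and steps. It also shows that keeping
only the precision of the interval widening and the stable irredundant
constraints costs $\Omega(n/\log^2 n)$ bits, if convergence is to be
polynomial. Section 6 proves the last line of the table, and Section 7
discusses larger domains and open questions.

\section{Difference-Bound Matrices and Widening Schemes}

Let $\mathbb{I}$ be $\mathbb{Z}$, $\mathbb{Q}$ or $\mathbb{R}$. We use
$n\geq 2$ variables $v_1,\ldots,v_n$ ranging over $\mathbb{I}$, where $v_1$
is fixed to $0$. Logarithms are in base $2$.

\subsubsection{Zones and Closure.}
A \mydef{constraint} is an inequality $(v_j-v_i\leq c)$ with $i\neq j$ and
$c\in\mathbb{I}$. We view it as an arc of weight $c$ from $v_i$ to $v_j$,
and call it a \mydef{bound} if $i=1$ or $j=1$. A \mydef{zone} is a non-empty
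set defined by finitely many constraints.

We need the following standard facts \cite[\S 3]{mine}. Given constraints
that define a zone $X$, let $X^*_{ij}$ be the least weight of a path from
$v_i$ to $v_j$, or $+\infty$ if there is none. The matrix $X^*$, called the
\mydef{closed DBM} of $X$, depends only on $X$. Moreover, $X$ satisfies
$(v_j-v_i\leq c)$ if and only if $X^*_{ij}\leq c$. In particular, the
entries of $X^*$ can only increase when $X$ grows.

The \mydef{tight} constraints of $X$ are the $(v_j-v_i\leq X^*_{ij})$ with
$i\neq j$ and $X^*_{ij}$ finite. They define $X$, and their right-hand sides
are the \mydef{constants} of $X$. A tight constraint is \mydef{essential} if
$X^*_{ij}<X^*_{ik}+X^*_{kj}$ for all $k\notin\{i,j\}$.

\begin{lemma}\label{tightlem}
~\par\begin{enumerate}
\item Let $X\subseteq X'$ be zones. If $X'$ satisfies a tight (resp.\
essential) constraint of $X$, then this constraint is tight (resp.\
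essential) for $X'$.
\item Every finite set of constraints that defines $X$ contains the
essential constraints of $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
In 1, the entry concerned is unchanged and no other entry decreases.
In 2, a shortest simple path from $v_i$ to $v_j$ has no intermediate
node, so it is an arc of weight $X^*_{ij}$. \qed
\end{proof}

\subsubsection{Widening Schemes.}
A \mydef{$b$-bit scheme}, for an integer $b\geq 0$, has a set of at most
$2^b$ \mydef{tags}. A \mydef{configuration} is a pair $(X,q)$ of a zone and
a tag. The scheme assigns an initial tag to each zone. It also has a
\mydef{step function}, which maps a configuration $(X,q)$ and an input zone
$Y$ to a configuration $(X',q')$ with $X'\supseteq X\cup Y$.

These functions are arbitrary, and need not be computable. Thus, any
deterministic widening that reads its right argument in closed form, and
has at most $2^b$ representations of each zone for its iterates, is a
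$b$-bit scheme.

A \mydef{run} starts from a zone $X_0$ with its initial tag, reads inputs
$Y_0,Y_1,\ldots$, and produces zones $X_1,X_2,\ldots$ Its \mydef{length} is
the number of indices $t$ such that $X_{t+1}\neq X_t$. The scheme
\mydef{terminates} if every run has finite length.

\subsubsection{Precision.}
A constraint \mydef{survives} at time $t$ if it is tight for $X_0$ and
satisfied by $Y_0,\ldots,Y_{t-1}$. Min\'e's widening $\triangledown$ replaces
with $+\infty$ each entry of its left argument that is exceeded in its right
argument. In the iteration of \cite[Thm.~8]{mine}, namely
$\vec{x}_0=X_0^*$ and $\vec{x}_{t+1}=\vec{x}_t\triangledown Y_t^*$, the matrix
$\vec{x}_t$ therefore consists of the constraints that survive at time $t$.

\begin{definition}
~\par\begin{enumerate}
\item A scheme is \mydef{faithful} if, in every run and for all $t$, the zone
$X_t$ satisfies the constraints that survive at time $t$.
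\item It is \mydef{weakly faithful} if this holds for the surviving
constraints that are bounds or are essential for $X_0$.
\end{enumerate}
\end{definition}

Keeping the surviving bounds means being at least as precise as the interval
widening on the same inputs. This is the guarantee of \cite[Thm.~8]{mine}.
By Lemma \ref{tightlem}, the surviving essential constraints are kept by any
operator that retains the stable constraints of {\em some} description of its
left argument. Weak faithfulness asks for both properties at once.

\begin{theorem}\label{upperthm}
There exist a faithful scheme with $n(n-1)$ bits and a weakly faithful
scheme with $2(n-1)$ bits, all of whose runs have length at most $n(n-1)$.
\end{theorem}
\begin{proof}
The first scheme is Min\'e's: $X_t$ is defined by the surviving constraints.
The tag records their indices $(i,j)$. Their constants can be read from
$X_t^*$, by Lemma \ref{tightlem}.1.

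In the second scheme, the tag records the indices of the surviving bounds.
We take these bounds and the essential constraints of $X_t$, and define
$X_{t+1}$ by those among them that $Y_t$ satisfies. This is weakly faithful by
Lemma \ref{tightlem}.1.

In both cases the set of defining constraints, initially the tight constraints
of $X_0$, can only shrink (use Lemma \ref{tightlem}.2 for the second scheme).
It loses an element whenever the zone changes. \qed
\end{proof}

\section{Termination with One Bit}

\begin{theorem}\label{onebitthm}
~\par\begin{enumerate}
\item If $n\geq 3$, no weakly faithful $0$-bit scheme terminates.
\item There exists a faithful $1$-bit scheme that terminates (assuming the
axiom of choice if $\mathbb{I}=\mathbb{R}$).
\item If $\mathbb{I}=\mathbb{Z}$ and the constants of $X_0$ lie in $[-M,M]$,
where $M\geq 1$, then the runs of this scheme have length at most $2n^4M$.
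\end{enumerate}
\end{theorem}

\subsubsection{The Leapfrog.}
Part 1 follows from a variant of \cite[Fig.~3]{mine}. Take two variables
$w,w'$ other than $v_1$. For $x\in\mathbb{N}$, define the zone $L_x$ by
$$
w-w'\leq 1,\qquad w'-w\leq 1,\qquad
\left\{\begin{array}{ll}
w\leq x,\;\; w'\leq x+1\quad&\mbox{if $x$ is even},\\
w\leq x+1,\;\; w'\leq x&\mbox{if $x$ is odd}\enspace.
\end{array}\right.
$$
The first two constraints are essential and the two bounds are tight. The
first two constraints and the bound with constant $x+1$ define $L_{x+1}$.
So a weakly faithful scheme that starts from $L_x$ and reads $L_{x+1}$ must
return $L_{x+1}$. If it has only one tag, it is then in the initial
configuration of $L_{x+1}$, and the argument repeats forever.

\subsubsection{The One-Bit Scheme.}
We close every iterate, but discard the constraints whose constants are too
complex. This idea comes from the extrapolation of zones in timed automata
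(see Daws and Tripakis's TACAS'98 paper \cite{extrapol}). There, the threshold
is read from the automaton. Here it depends on $X_0$, which is no longer
available, and we recover it from the current zone and one bit.

Choose sets $E_0\subseteq E_1\subseteq\cdots$ with union $\mathbb{I}$ such
that:
\begin{itemize}
\item every sum of at most $n$ elements of $E_j$ lies in $E_{j+1}$;
\item each $E_j$ meets each finitely generated subgroup of $(\mathbb{I},+)$
in a finite set.
\end{itemize}
For $\mathbb{Z}$, take the integers in $[-n^j,n^j]$. For $\mathbb{Q}$, take
the multiples of $1/j!$ in this interval. For $\mathbb{R}$, fix a basis over
$\mathbb{Q}$ and take the reals whose coordinates all lie in the set chosen
for $\mathbb{Q}$.

Let $\rank(X)$ be the least $j$ such that $E_j$ contains the constants of $X$.
The tags are $0$ and $1$, and the initial tag is $0$. The \mydef{cap} of a
configuration $(X,q)$ is $j=\rank(X)-q$. (We set $E_{-1}=\emptyset$, although
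the cap $-1$ is never reached.) On input $Y$, we keep the tight constraints of
$X$ that are satisfied by $Y$ and have their constant in $E_j$. They define
$X'$. The new tag is $1$ if $\rank(X')=j+1$, and $0$ otherwise.

\begin{proof}[of Theorem \ref{onebitthm}, parts 2 and 3]
Clearly $X'\supseteq X\cup Y$. Each constant of $X'$ is a sum of fewer than
$n$ kept constants, so $\rank(X')\leq j+1$. The new cap is therefore
$j'=\min(j,\rank(X'))$. A kept constraint is tight for $X'$ by Lemma
\ref{tightlem}.1, so its constant lies in $E_j\cap E_{\rank(X')}=E_{j'}$.
It will thus be kept again if the next input satisfies it. At the start, all
the constants of $X_0$ lie in $E_{j_0}$, where $j_0$ is the initial cap. By
induction, the scheme is faithful.

The cap never increases. So the constants of every $X_t$ lie in $E_{j_0+1}$,
and also in the group generated by the constants of $X_0$. They range over a
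finite set, say of size $s$. Each off-diagonal entry of $X_t^*$ is
non-decreasing and so changes at most $s$ times. The length of the run is at
most $n(n-1)s$. In part 3 we have $n^{j_0}\leq nM$, hence $s\leq 2n^2M+1$
and $n(n-1)s\leq 2n^4M$. \qed
\end{proof}

The bound of part 3 is exponential in the number of digits of the constants.
We will see that this cannot be avoided, even with many more bits.

\section{Gadgets, Arrays and Slow Runs}

Many runs can lead to the same configuration. A faithful scheme cannot tell
them apart, so it must keep every constraint that survives in at least one of
them. We will arrange for these constraints to define the next input exactly.
The scheme then has to return its input, which also prevents it from hiding
information in the constants of its result.

\subsubsection{Gadgets.}
A \mydef{gadget} of width $\ell$ consists of:
\begin{itemize}
\item a set $W$ of $\ell$ variables;
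\item a set of \mydef{internal constraints} between them, with constants in
$\mathbb{N}$, in which each arc is strictly lighter than every other walk
with the same ends;
\item a finite set $P$ of \mydef{positions} and, for $x\in P$, distinct vectors
$\beta(x)\in\mathbb{N}^W$ such that $\beta_{z'}(x)\leq\beta_z(x)+c$ for every
internal constraint $(z'-z\leq c)$.
\end{itemize}
Given a further variable $a$, position $x$ stands for the $\ell$ constraints
$(z-a\leq\beta_z(x))$, $z\in W$. A pair of distinct positions is a
\mydef{move} $x\to y$ if the constraints common to $x$ and $y$, together with
the internal ones, imply all the constraints of $y$.

For example, the leapfrog gives a gadget of width $2$ on any initial segment
of $\mathbb{N}$, with moves $x\to x+1$.

\subsubsection{Arrays.}
Let $r,p\geq 1$ with $r+p\ell\leq n$. Among our $n$ variables, choose $r$
\mydef{row variables}, one of which is $v_1$, and $p$ disjoint copies of $W$
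made of other variables, called \mydef{blocks}. A \mydef{cell} is a pair of a
row variable and a block. There are $N=rp$ cells.

Let $u\in P^N$ assign a position to each cell. The constraints \mydef{listed}
for $u$ are the internal constraints of each block and, for each cell $e$, the
constraints of position $u_e$ between its row variable and its block. They hold
at the origin, so they define a zone $Z(u)$.

No arc enters a row variable and no arc leaves a block. By the conditions on
gadgets, the constraints of each cell are therefore tight for $Z(u)$, and the
internal constraints are essential. In particular, $Z(u)$ determines $u$.
If $r=1$, the constraints of each cell are bounds.

In the rest of this section, we fix a $b$-bit scheme and assume that
{\em either it is faithful, or it is weakly faithful and $r=1$}.
In both cases we have the following property.
\begin{itemize}
\item[$(*)$] In a run that starts from $Z(u)$, the current zone satisfies
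every constraint that is listed for $u$ and satisfied by all the inputs read
so far.
\end{itemize}

\subsubsection{Slow Runs.}
A finite run is \mydef{slow} if all its zones have the form $Z(u)$ and
$X_t\varsubsetneq Y_t=X_{t+1}$ at each step. Along a slow run, the scheme
does not extrapolate at all.

Let $\gamma=(Z(u),q)$ be the last configuration of some slow run.
\begin{itemize}
\item The \mydef{age} of $\gamma$ is the largest length of a slow run ending
in $\gamma$. It is finite because $P$ is.
\item A constraint listed for $u$ is \mydef{protected} at $\gamma$ if it is
also listed for the first zone of {\em some} slow run ending in $\gamma$.
Internal constraints are always protected.
\item A cell is \mydef{free} at $\gamma$ if its $\ell$ constraints are
protected.
\item The configuration $\gamma$ is \mydef{rigid} if, in each cell, the
protected constraints of the cell and the internal constraints imply all the
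constraints of the cell.
\end{itemize}
The initial configuration of $Z(u)$ ends a slow run of length $0$. It is thus
rigid, and all its cells are free.

\begin{lemma}\label{movelem}
Let $\gamma=(Z(u),q)$ be rigid, and let $u'$ be obtained from $u$ by a move in
a cell $e$ that is free at $\gamma$. On input $Z(u')$, the scheme goes from
$\gamma$ to a rigid configuration $\gamma'$ with zone $Z(u')$ and with strictly
larger age. Every cell other than $e$ that is free at $\gamma$ is free at
$\gamma'$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the set of constraints that are protected at $\gamma$ and
listed for $u'$. It contains the internal constraints, the protected
constraints of the cells other than $e$, and the constraints of $e$ that the
move leaves unchanged. By rigidity and the definition of a move, the part of
$\Sigma$ in each cell, with the internal constraints, implies all the
constraints of that cell in $u'$. So $\Sigma$ defines $Z(u')$. As $Z(u)$
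satisfies $\Sigma$ and $u\neq u'$, we get $Z(u)\varsubsetneq Z(u')$.

Write $\gamma'=(X',q')$. Given a constraint in $\Sigma$, take a slow run that
witnesses its protection at $\gamma$, and extend it with the input $Z(u')$.
The extended run ends in $\gamma'$. All its inputs are included in $Z(u')$, so
they satisfy the constraint. By $(*)$, so does $X'$. Hence
$X'\subseteq Z(u')$, and equality holds because a result contains its input.

It follows that every slow run ending in $\gamma$ extends to a slow run ending
in $\gamma'$. So the age increases, and all of $\Sigma$ is protected at
$\gamma'$. This gives rigidity and the claim on free cells. \qed
\end{proof}

\subsubsection{A Potential Function.}
For $u\in P^N$ and a set $F$ of cells, let $g(u,F)$ be the largest age of a
rigid configuration with zone $Z(u)$ in which all the cells of $F$ are free.
The initial configuration qualifies, so $g(u,F)\geq 0$ is well defined, and it
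is the length of a slow run.

Fix a configuration that attains this maximum. Let $q(u,F)$ be its tag and let
$D(u,F)$ be the set of its cells that are not free. Then $D(u,F)$ is disjoint
from $F$, and is determined by $u$ and $q(u,F)$.

We write $H$ for Shannon entropy, of which we use only the elementary
properties \cite[Chap.~2]{cover}.

\begin{theorem}\label{potentialthm}
~\par\begin{enumerate}
\item Let $S$ be a set of cells disjoint from $F\cup D(u,F)$, and let $u'$ be
obtained from $u$ by one move in each cell of $S$. Then
$$g(u',F)\geq g(u,F)+|S|\enspace.$$
\item For any random pair $(U,F)$ of an element of $P^N$ and a set of cells,
$$\Exp\,|D(U,F)|\leq b+N-H(F\mid U)\enspace.$$
\end{enumerate}
\end{theorem}
\begin{proof}
For 1, start from the configuration chosen for $(u,F)$ and apply Lemma
\ref{movelem} to the cells of $S$, one after the other. The cells of $F$ stay
free.

For 2, let $q=q(U,F)$ and $D=D(U,F)$. Given $U$ and $q$, the set $D$ is known,
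and $F$ is one of the $2^{N-|D|}$ sets disjoint from it. Therefore
$$H(F\mid U)\leq H(q)+H(F\mid U,q)\leq b+N-\Exp\,|D|\enspace,$$
which is the claim. \qed
\end{proof}

A cell may stop being free once it has moved, so Lemma \ref{movelem} alone
does not yield long runs. The maximum in $g$ lets us switch, after each move,
to another configuration that has the same zone and is at least as old.
Theorem \ref{potentialthm}.2 shows that most cells are typically free in the
new configuration, as long as the zone reveals little about $F$.

\section{An Exponential Tradeoff}

\begin{theorem}\label{mainthm}
Let $b\geq 1$ and $\ell\geq 2$ be integers. Consider a $b$-bit scheme, and
assume one of the following:
\begin{enumerate}
\item the scheme is faithful and $32\,b\,\ell^2\leq n^2$;
\item the scheme is weakly faithful and $4\,b\,\ell^2<n$.
\end{enumerate}
Then it has a run of length at least $2^{\ell-2}-1$ in which each result equals
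the input, and all the constants are integers in $[0,2^\ell]$.
\end{theorem}

For a faithful scheme, the choice $\ell=\lfloor n/\sqrt{32b}\rfloor$ gives the
bound stated in the abstract (which is trivial if this number is less than $2$).

The leapfrog is not enough for the proof, since its moves form a single path,
which can be cut into short pieces by blocking a small fraction of the
positions. We need a gadget whose moves can jump over obstacles.

\subsubsection{The Timer Gadget.}
Let $K=\ell-1$. The variables are $w,z_0,\ldots,z_{K-1}$, and the internal
constraints are
$$w-z_k\leq 0,\qquad z_k-w\leq 2^k\qquad(0\leq k<K)\enspace.$$
Their graph is a star in which every cycle has positive weight, so each arc is
strictly lighter than every other walk with the same ends.

The positions are the integers $0\leq x<2^K$. Let
$\trunc{x}{k}\deltaeq 2^k\lfloor x/2^k\rfloor$ be the \mydef{truncation} of $x$
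that clears its $k$ lowest bits. We set $\beta_w(x)\deltaeq x$ and
$$
\beta_{z_k}(x)\deltaeq
\left\{\begin{array}{ll}
\trunc{x}{k}+2^k\quad&\mbox{if bit $k$ of $x$ is $0$},\\
x&\mbox{if bit $k$ is the lowest non-zero bit of $x$},\\
x+2^k&\mbox{otherwise}\enspace.
\end{array}\right.
$$
In every case $x\leq\beta_{z_k}(x)\leq x+2^k$, as a gadget requires. One may
read $\beta_w$ as the current time and $\beta_{z_k}$ as the deadline of a timer
of duration $2^k$. A move advances the time to a deadline and restarts the
shorter timers. Figure \ref{timerfig} gives an example.

\begin{figure}
\begin{center}
\fbox{$
\setlength{\arraycolsep}{6pt}
\begin{array}{c|cccccccc}
x=\beta_w(x)   &0&1&2&3&4&5&6&7\\
\hline
\beta_{z_0}(x)&1&1&3&3&5&5&7&7\\
\beta_{z_1}(x)&2&2&2&5&6&6&6&9\\
\beta_{z_2}(x)&4&4&4&4&4&9&10&11\\
\hline
\mbox{moves to}&1,2,4&2,4&3,4&4&5,6&6&7&
\end{array}
$}
\end{center}
\caption{The timer gadget for $K=3$, with the moves of Lemma \ref{timerlem}.}
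\label{timerfig}
\end{figure}

\begin{lemma}\label{timerlem}
If $k<K$ and bit $k$ of $x$ is $0$, then $x\to\trunc{x}{k}+2^k$ is a move.
\end{lemma}
\begin{proof}
Let $y=\trunc{x}{k}+2^k$. Its lowest non-zero bit is bit $k$, and its higher
bits are those of $x$. Thus $\beta_{z_k}(x)=\beta_{z_k}(y)=y$. With the internal
constraints, the common constraint $(z_k-a\leq y)$ implies $(w-a\leq y)$, and
then $(z_j-a\leq y+2^j)$ for all $j$. This gives the constraints of $y$ on $w$,
on $z_j$ for $j<k$, and on $z_j$ when $j>k$ and bit $j$ of $y$ is $1$. If $j>k$
and bit $j$ of $y$ is $0$, then $\trunc{x}{j}=\trunc{y}{j}$, so the constraint
on $z_j$ is common to $x$ and $y$. \qed
\end{proof}

\subsubsection{Long Paths Around Obstacles.}
The next lemma states a weighted form of {\em depth-robustness}, a property of
acyclic graphs that goes back to Erd\H{o}s, Graham and Szemer\'edi \cite{egs}.
Let $\mu$ be the distribution of $\trunc{x}{k}$, where $x$ is a uniform position
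and $k$ is independent and uniform among the $\ell$ values $0,\ldots,K$.

\begin{lemma}\label{robustlem}
If $B$ is a set of positions with $\mu(B)\leq 1/(2\ell)$, then there is a path
of at least $2^{K-1}-1$ moves that avoids $B$.
\end{lemma}
\begin{proof}
Let $G$ be the set of positions $x$ such that none of
$\trunc{x}{0},\ldots,\trunc{x}{K}$ is in $B$. By the union bound, the fraction
of positions outside $G$ is at most $\ell\mu(B)\leq 1/2$. So $|G|\geq 2^{K-1}$.
Moreover, $G$ avoids $B$ and is closed under truncation.

Let $x<y$ be consecutive elements of $G$, and let $k$ be the highest bit in
which they differ. Bit $k$ of $x$ is $0$, and
$x<\trunc{x}{k}+2^k=\trunc{y}{k}\leq y$. Since $\trunc{y}{k}$ is in $G$, it
equals $y$. By Lemma \ref{timerlem}, $x\to y$ is a move. So the elements of
$G$, in increasing order, form the required path. \qed
\end{proof}

\begin{proof}[of Theorem \ref{mainthm}]
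We first choose an array of timer gadgets with $N\geq 4b\ell$ cells. In case 1,
take $r=\lceil n/2\rceil$ and $p=\lfloor n/(2\ell)\rfloor$. The hypothesis gives
$n\geq 2\ell$, so $p\geq n/(4\ell)$ and $N\geq n^2/(8\ell)\geq 4b\ell$. In
case 2, take $r=1$ and $p=4b\ell$. In both cases $r+p\ell\leq n$, and Section 4
applies. The constants of every $Z(u)$ are integers in $[0,2^\ell]$.

Draw the coordinates of $U$ independently from $\mu$, and let $F$ be a uniform
set of cells, independent of $U$. Then $H(F\mid U)=N$, and Theorem
\ref{potentialthm}.2 gives $\Exp\,|D(U,F)|\leq b$. So some cell $e$ belongs to
$D(U,F)$ with probability at most $b/N$, and
$$
\Pr[\,e\in D(U,F)\mid e\notin F\,]\;\leq\;\frac{2b}{N}\;\leq\;\frac{1}{2\ell}
\enspace.
$$
The coordinate $U_e$ is independent of $F$ and of the other coordinates. By
averaging, we can fix a set $F$ not containing $e$, and the positions of the
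cells other than $e$, so that
$$
B\deltaeq\{\,x\;|\;e\in D(u^x,F)\,\}
$$
satisfies $\mu(B)\leq 1/(2\ell)$. Here $u^x$ is the assignment with position
$x$ in cell $e$ and the fixed positions elsewhere.

If $x\notin B$ and $x\to y$ is a move, then $g(u^y,F)\geq g(u^x,F)+1$, by
Theorem \ref{potentialthm}.1 with $S=\{e\}$. At the end of the path of Lemma
\ref{robustlem}, the value of $g$ is therefore at least
$2^{K-1}-1=2^{\ell-2}-1$. This value is the length of a slow run. \qed
\end{proof}

\subsubsection{Polynomial Convergence.}
Consider a family of schemes, one for each $n$. It \mydef{converges
polynomially} if there is a constant $C\geq 1$ such that, for all $M\geq 1$,
every run whose first zone and inputs have integer constants in $[-M,M]$ has
length at most $(n+\log M)^C$.

\begin{corollary}\label{polycor}
A family that converges polynomially uses $\Omega(n^2/\log^2 n)$ bits if it is
faithful, and $\Omega(n/\log^2 n)$ bits if it is weakly faithful.
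\end{corollary}
\begin{proof}
We may assume $b\geq 1$. Let $\ell=\lceil C\log(2n)\rceil+3$. For large $n$ we
have $\ell\leq n$, so $2^{\ell-2}-1>(2n)^C\geq(n+\ell)^C$. The corresponding
inequality in the hypothesis of Theorem \ref{mainthm} must then fail. \qed
\end{proof}

Both bounds are within a factor $\mathcal{O}(\log^2 n)$ of Theorem
\ref{upperthm}.

Theorem \ref{mainthm} also shows that the one-bit scheme is close to optimal
over a wide range. Let $\mathbb{I}=\mathbb{Z}$, let the constants of $X_0$ be
bounded by $M=2^\ell\geq 4$, and let $1\leq b\leq n^2/(32\ell^2)$. Then the best
worst-case length for a faithful $b$-bit scheme lies between $M/4-1$ and
$2n^4M$. In this range, all the bits after the first gain at most a factor
$\mathcal{O}(n^4)$, although $M$ may be exponential in a power of $n$.

\section{Quadratic Convergence}

If we ask for the speed of Min\'e's widening, up to a constant factor, then the
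logarithmic gap disappears.

\begin{theorem}\label{quadthm}
For every integer $R\geq 1$, there exist $\varepsilon>0$ and $M$ such that the
following holds for all $n\geq 4$. Every faithful $b$-bit scheme with
$b\leq\varepsilon n^2$ has a run of length at least $Rn^2/64$ in which all the
constants are integers in $[0,M]$.
\end{theorem}

We use the leapfrog, whose width is constant. Instead of moving one cell many
times, we move a constant fraction of the cells in each of $R$ rounds, and we
bound what each round reveals about $F$.

\begin{proof}
Let $h$ be the binary entropy function. It is continuous and concave, it
increases on $[0,1/2]$, and $h(0)=0$. So we can choose $\eta>0$ such that the
numbers
$$\sigma_t\deltaeq\eta+\sum_{s<t}h(\sigma_s)\qquad(0\leq t<R)$$
are all at most $1/4$. Choose an integer $L$ with $\log(1+R/L)\leq\eta/2$, and
set $\varepsilon=\eta/32$ and $M=L+R$.

Take the leapfrog gadget on the positions $0,\ldots,L+R-1$, with
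$r=\lceil n/2\rceil$ and $p=\lfloor n/4\rfloor$. Then $N\geq n^2/16$, so
$b/N\leq\eta/2$. Let $U_0$ be uniform in $\{0,\ldots,L-1\}^N$, and let $F$ be an
independent uniform set of cells. For $t<R$, let $D_t=D(U_t,F)$, let $S_t$ be
the set of cells outside $F\cup D_t$, and obtain $U_{t+1}$ from $U_t$ by adding
$1$ to the position of each cell in $S_t$. Put $\delta_t=\Exp\,|D_t|/N$.

The pair $(U_t,F)$ can be recovered from $(U_{t+1},F)$ and $D_t$. By
subadditivity of entropy and concavity of $h$, we have
$H(D_t)\leq Nh(\delta_t)$. Hence
$$H(U_t,F)\;\geq\;N\log L+N-N\sum_{s<t}h(\delta_s)\enspace.$$
On the other hand, $H(U_t)\leq N\log(L+R)$. Since
$H(F\mid U_t)=H(U_t,F)-H(U_t)$, Theorem \ref{potentialthm}.2 gives
$$
\delta_t\;\leq\;\frac{b}{N}+\log\Bigl(1+\frac{R}{L}\Bigr)
+\sum_{s<t}h(\delta_s)\;\leq\;\eta+\sum_{s<t}h(\delta_s)\enspace.
$$
By induction, $\delta_t\leq\sigma_t\leq 1/4$ for all $t<R$. Therefore
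$\Exp\,|S_t|=N/2-\delta_tN\geq N/4$. By Theorem \ref{potentialthm}.1,
$$
\Exp\,g(U_R,F)\;\geq\;\sum_{t<R}\Exp\,|S_t|\;\geq\;\frac{RN}{4}
\;\geq\;\frac{Rn^2}{64}\enspace,
$$
so some slow run is at least this long. \qed
\end{proof}

As $R$ is arbitrary, a family of faithful schemes whose runs have length
$\mathcal{O}(n^2)$ uses $\Omega(n^2)$ bits.

\section{Extensions and Future Work}

\subsubsection{Larger Domains.}
The lower bounds never use the assumption that a result is a zone. In Lemma
\ref{movelem}, $X'$ may be any set that contains the input and obeys $(*)$.
Theorems \ref{mainthm} and \ref{quadthm} therefore hold for schemes over
octagons, polyhedra, finite unions of zones, or any other family of sets that
contains the zones. Faithfulness, or weak faithfulness, is only required on
runs whose first set and inputs are zones.

For example, over $\mathbb{Q}$ or $\mathbb{R}$, an array of timer gadgets is
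full-dimensional and its internal constraints define facets. So a deterministic
widening on polyhedra that keeps the stable facets of its first iterate, is at
least as precise as the interval widening on every sequence, and converges
polynomially, needs $\Omega(n/\log^2 n)$ bits besides the polyhedron.

\subsubsection{The Logarithmic Gap.}
We do not know whether $o(n^2)$ bits can give polynomial convergence. Our proof
loses one factor $\ell$ in the width of the timer gadget and another in Lemma
\ref{robustlem}. Improving either would strengthen Corollary \ref{polycor}.

\subsubsection{Programs and Randomness.}
Our long runs depend on the scheme, and we do not show that they arise from the
analysis of a short program. A scheme that only has to be fast on short
programs, or a randomized scheme whose inputs are fixed in advance, may need
less memory. Both questions remain open.

\section{Conclusion}

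We measured the information that a deterministic widening must keep, beyond a
closed DBM, in order to be as precise as Min\'e's on every input sequence. One
bit is enough to restore termination. Polynomial convergence needs
$\Omega(n^2/\log^2 n)$ bits, and convergence in $\mathcal{O}(n^2)$ steps needs
$\Theta(n^2)$ bits. This information can be stored in a matrix that is not
closed, in a set of thresholds, or in a separate widening state, but none of
these choices can make it much smaller without losing precision or speed.

\end{document}
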